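# THE EQUILIBRIUM SETS OF A COMPACT PROX-REGULAR SET AND APPLICATIONS TO EXISTENCE AND MULTIPLICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a compact uniformly prox-regular subset of a real Hilbert space. We prove that a closed set $Z\subset S$ is the solution set of $0\in F(x)-N(S;x)$ for some continuous $F$ if and only if $Z$ meets every closed $A\subset S$ that has finite relative boundary and satisfies $\chi(A)<0$ or $\chi(A)>\#\partial A$. This characterizes the sets $S$ on which a generalized equilibrium always exists. For connected $S$, the classical sufficient condition $\chi(S)\ne0$ is necessary if $S$ is planar or if none of its tangent cones is a line. It is not necessary in general: for each $k$ there is a connected example in $\mathbb R^3$ with $\chi(S)=0$ on which every continuous $F$ has more than $k$ generalized equilibria.

*2020 Mathematics Subject Classification.* 49J52, 49J53, 47J20, 55M20.

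*Key words and phrases.* Uniform prox-regularity, normal cone, generalized equilibrium, Euler characteristic.

## 1. Introduction

In [3], Bounkhel and Jofré studied the uniformly prox-regular sets of [4, 7, 15] and applied them to the search for a *generalized equilibrium*, that is, a solution of
$$x\in S,\qquad 0\in F(x)-N(S;x).\tag{1.1}$$
Their existence theorem, like those of [1, 6], relies on a nonzero Euler characteristic $\chi$. We ask for a converse in a strong form. *Given a compact uniformly prox-regular set $S$, which subsets of $S$ occur as the solution set of (1.1)? In particular, when does the empty set occur?*

The second question was treated by Hopf [11] for closed manifolds and by Cornet and Czarnecki [5] for compact epi-Lipschitzian subsets of $\mathbb R^n$. Unlike these sets, a connected prox-regular set can change dimension from point to point. We show that the points where its tangent cone is a line can force equilibria that $\chi(S)$ does not detect, and we determine all such constraints. Our main result (Theorem 5.1) says that a closed set occurs if and only if it meets every closed $A\subset S$ with finite relative boundary and $\chi(A)\notin[0,\#\partial A]$.

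The closest earlier results concern fixed point sets of deformations of polyhedra. They are due to Schirmer [17] and, in the presence of local cut points, to Shi, Scholz and Wolfenden (see [18]). They depend on a triangulation, whereas a compact prox-regular set may be infinite dimensional and need not be triangulable even in the plane (see [13, 16]).

Section 2 fixes the notation. Section 3 describes how tangent cones control local connectivity. In Section 4 we cancel equilibria of opposite indices. The main theorem is proved in Section 5 and applied in Section 6.

## 2. Preliminaries

In what follows $H$ is a real Hilbert space and $S\subset H$ is nonempty, compact and uniformly $r$-prox-regular, with $0<r<\infty$. Thus the proximal normal cone $N(x)=N(S;x)$ satisfies
$$\xi\in N(x)\iff\langle\xi,y-x\rangle\le\frac{\|\xi\|}{2r}\|y-x\|^2\quad\text{for all }y\in S.\tag{2.1}$$
It is a closed convex cone, and $N$ has closed graph. *Interiors, boundaries and open subsets of $S$ are always relative to $S$.* We write $B(a,\rho)=\{x\in S:\|x-a\|<\rho\}$.

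Adding two instances of (2.1) shows that the metric projection $P$ is single-valued on $\{d_S\le r/2\}$ and satisfies there
$$\langle u-u',Pu-Pu'\rangle\ge\tfrac12\|Pu-Pu'\|^2.\tag{2.2}$$
Hence $P$ is $2$-Lipschitz, and $S$ is a compact absolute neighbourhood retract (ANR). In particular, its connected open subsets are arcwise connected. For $\|\xi\|\le r/2$, one has $P(x+\xi)=x$ if and only if $\xi\in N(x)$.

The tangent cone $T(x)$ is the polar of $N(x)$. Its dimension is that of its linear span. Moreau's decomposition gives
$$\delta_x(v):=d_{T(x)}(v)=\max\{\langle\xi,v\rangle:\xi\in N(x),\ \|\xi\|\le1\}.$$
The function $\delta_x$ is sublinear, and $\delta_x(v)\le\|v\|$ with equality exactly when $v\in N(x)$. By (2.1),
$$\delta_x(y-x)\le\frac{\|y-x\|^2}{2r}\qquad(x,y\in S).\tag{2.3}$$
In particular,
$$y-x\notin N(x)\quad\text{if }x,y\in S\text{ and }0<\|y-x\|<2r.\tag{2.4}$$

The next lemma is standard. Part (i) is the dual form of [3, Theorem 4.1] for a constant sequence of sets.

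**Lemma 2.1.** *Let $x_n\to x$ in $S$ and $v_n\to v\in T(x)$. Then*

(i) *$\delta_{x_n}(v_n)\to0$;*

(ii) *$t_n^{-1}(P(x_n+t_nv_n)-x_n)\to v$ whenever $t_n\downarrow0$.*

*Proof.* By (2.1), every weak cluster point of a bounded sequence $\xi_n\in N(x_n)$ is a proximal normal at $x$. This gives (i). For (ii), put $y_n=P(x_n+t_nv_n)$ and $w_n=(y_n-x_n)/t_n$. The $w_n$ are bounded and $v_n-w_n\in N(y_n)$. Hence
$$\|v_n-w_n\|\le\delta_{y_n}(v_n)+\delta_{y_n}(-w_n)\to0$$
by (i) and (2.3). □

A *field* is a continuous map $F:S\to H$. It is *tangent* if $F(x)\in T(x)$ for all $x$. By (i), $T$ and $\dim T$ are lower semicontinuous. Michael's selection theorem [14] therefore provides a tangent field with any prescribed value $v\in T(x)$ at a given point $x$.

We shorten "generalized equilibrium" to "equilibrium" and put
$$E(F)=\{x:F(x)\in N(x)\},$$
also when $F$ is defined on only part of $S$. For a tangent field, $E(F)$ is its set of zeros.

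We use the fixed point index on compact ANRs [9]. It is additive and homotopy invariant. It is unchanged when the map is restricted to a closed ANR containing its image. For a self-map of $A$ homotopic to the identity, the total index is $\chi(A)$.

If $U$ is open and $E(F)\cap U$ is compact, let $i(F,U)$ be the index on $U$ of
$$f_\varepsilon(x)=P(x+\varepsilon F(x)),\qquad\varepsilon>0\text{ small}.$$
The fixed point set of $f_\varepsilon$ is $E(F)$, so the index is independent of $\varepsilon$. A *modification of $F$ in $U$* is a field equal to $F$ outside a compact subset of $U$. By linear homotopy, it has the same index on $U$.

Finally, we use Dugundji's extension theorem [9] and two facts about Lipschitz maps on an open subset of $\mathbb R^n$. Such a map into a Hilbert space is Fréchet differentiable almost everywhere [2, Chapter 6]. If it maps into $\mathbb R^n$, then null sets, and the set where its derivative is singular, have null images.

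## 3. Tangent cones and local connectivity

**Definition 3.1.** A point $a\in S$ is a *neck* if $T(a)$ is a line, and a *tip* if $T(a)$ is a half-line. We put
$$\Sigma=\{x:\dim T(x)\le1\},\qquad G=\{x:\dim T(x)\ge3\text{ or }T(x)\text{ is a plane}\}.$$

The set $\Sigma$ is closed. By (2.4), $T(x)=\{0\}$ only at isolated points, so $\Sigma$ consists of the necks, the tips and the isolated points.

Let $T(a)=\mathbb Re$. By (2.3), for $x\ne a$ near $a$ the vector $x-a$ makes a small angle with $e$ or with $-e$. A small punctured ball about $a$ thus splits into the two *sides* $\{\pm\langle x-a,e\rangle>0\}$. Both accumulate at $a$, by Lemma 2.1(ii). A tip has one side.

**Lemma 3.1.** *Let $a\in S$ and $0<\rho\le r/2$.*

(i) *If $x,y\in B(a,\rho)\setminus\{a\}$ and $\langle x-a,y-a\rangle\ge0$, then $P([x,y])$ and $P([x,a[)$ lie in $B(a,2\rho)\setminus\{a\}$.*

(ii) *Suppose that $B(a,2\rho)\setminus\{a\}$ is the disjoint union of open sets $U_1,U_2$, both accumulating at $a$. Then $a$ is a neck, and near $a$ the sets $U_1,U_2$ are its sides.*

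*Proof.* (i) Put $\xi=(1-t)(x-a)+t(y-a)$ and $m=(1-t)\|x-a\|+t\|y-a\|$. Then $\|\xi\|\ge m/\sqrt2$, while $\delta_a(\xi)\le m/4$ by (2.3). Hence $\xi\notin N(a)$ and $0<\|P(a+\xi)-a\|<2\rho$. For $[x,a[$, use (2.4).

(ii) For a unit vector $u\in T(a)$ we have $P(a+tu)=a+tu+o(t)$ as $t\downarrow0$. By (i), these points lie in one set $U_{j(u)}$ for small $t$, and so does every $x\in B(a,\rho)$ with $\langle x-a,u\rangle>0$. Thus $j$ is locally constant. By (2.4), every $x\in B(a,\rho)\setminus\{a\}$ satisfies this inequality for some $u$, so $j$ takes both values. A convex cone with disconnected unit sphere is a line, and the assertion follows. □

We record two immediate consequences.

**Corollary 3.1.** (i) *A connected open set containing no neck stays connected when finitely many points are removed.*

(ii) *Let $A\subset S$ be closed with finite boundary. Each $b\in\partial A$ is either isolated in $A$, or a neck near which $A$ consists of $b$ and one side.*

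**Lemma 3.2.** *The set $G$ is open. For every compact $K\subset S\setminus\Sigma$ there is a tangent field $w$ such that $Q_t(x)=P(x+tw(x))$ maps $K$ into $G$ for all small $t>0$. If $W\subset S\setminus\Sigma$ is open and connected, then $W\cap G$ is connected.*

*Proof.* Let $y_n\notin G$ converge to $x$. The convex cone $C=\{v:\delta_{y_n}(v)\to0\}$ contains $T(x)$. We claim that it contains no plane.

Suppose it contains a plane $L$. Each $T(y_n)$ lies in a half-plane $\{v\in L_n:\langle v,\nu_n\rangle\le0\}$, where $L_n$ is a plane and $\nu_n\in L_n$ is a unit vector. The orthogonal projections $L\to L_n$ converge in norm to the inclusion of $L$, so they are eventually bijective. Hence a subsequence of $\nu_n$ converges to some $\nu\in L$. Along it $\delta_{y_n}(\nu)\to1$, a contradiction. The claim, together with $\dim T(x)\le2$, shows that $x\notin G$. So $G$ is open.

Choose tangent fields $u_1,\dots,u_m$ such that at each point of $K$ two of them are independent, and put $w=\sum u_j$. Suppose that $y_n=Q_{t_n}(x_n)\notin G$, with $t_n\downarrow0$ and $x_n\to x$ in $K$. By Lemma 2.1(ii) and (2.3), the cone $C$ contains $-w(x)$. It contains every $u_j(x)$, hence also every $-u_j(x)$, and hence a plane. This is impossible.

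Finally, join two points of $W\cap G$ by a path $K$ in $W$. For small $t$, the path $Q_t(K)$ and the trajectories of its end points under $Q_s$, $0\le s\le t$, lie in $W\cap G$. □

Put $Y(x)=H\setminus N(x)$. The set $\{(x,v):v\in Y(x)\}$ is open in $S\times H$. Shrinking the normal component in Moreau's decomposition is a deformation retraction of $Y(x)$ onto $T(x)\setminus\{0\}$. If $T(x)$ is not a subspace, the latter set is star-shaped about any $u\in T(x)$ with $-u\notin T(x)$. Consequently $Y(x)$ is path connected for $x\in G$, and the following hold.

- **(Y1)** If $\dim T(p)\ge3$, then $Y(x)$ is simply connected for all $x$ near $p$.
- **(Y2)** If $T(p)$ is a plane $L$, then for all $x$ near $p$ the unit circle of $L$ lies in $Y(x)$ and generates $\pi_1(Y(x))$.

To check (Y2), take $x\in G$ so close to $p$ that $\delta_x<1$ on the circle. Then either $Y(x)$ is simply connected, or $T(x)$ is a plane onto which $L$ projects isomorphically.

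**Lemma 3.3.** *Let $\gamma:[a,b]\to G$ and $u_0,u_1:[a,b]\to H$ be continuous, with $u_j(t)\in Y(\gamma(t))$ and $u_0(a)=u_1(a)$. There is a homotopy $u_s(t)\in Y(\gamma(t))$ from $u_0$ to $u_1$ that is stationary at $a$. Its track $s\mapsto u_s(b)$ can be replaced by any path homotopic to it in $Y(\gamma(b))$ with fixed ends.*

*Proof.* We first explain how to replace the track of a homotopy at an end point $c$ of an interval. Let $k_\lambda$, $0\le\lambda\le1$, be a deformation with fixed ends in $Y(\gamma(c))$ of the track $k_0$. Use
$$u_s(t)+k_{\lambda(t)}(s)-k_0(s),$$
where $\lambda(c)=1$ and $\lambda$ vanishes outside a small neighbourhood of $c$. By openness and compactness, this vector lies in $Y(\gamma(t))$ if the neighbourhood is small enough.

Fix $t_0$ and a path from $u_0(t_0)$ to $u_1(t_0)$ in $Y(\gamma(t_0))$. In case (Y2), let it meet the circle. Adding the segments $[u_j(t),u_j(t_0)]$ gives a homotopy over a neighbourhood $I$ of $t_0$. In case (Y2), we may insert any number of turns around the circle, with the same small $I$. By (Y1) and (Y2), at any $t\in I$ the tracks of these homotopies represent all classes of paths from $u_0(t)$ to $u_1(t)$.

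Subdivide $[a,b]$ into intervals contained in such neighbourhoods and proceed from left to right. On each interval, choose a local homotopy whose initial track is in the class of the preceding final track (the constant path, at the first step). Then make the two tracks equal as above. □

## 4. Cancellation of equilibria

We begin with two ways of changing a field.

**Lemma 4.1.** *Let $U$ be open and let $\Phi_s:U\to H$ be a homotopy with $\Phi_0=F|_U$. Assume that $K=\bigcup_sE(\Phi_s)$ is compact, and let $C\subset U$ be compact. Then some modification $F'$ of $F$ in $U$ equals $\Phi_1$ near $K\cup C$ and satisfies $E(F')\cap U=E(\Phi_1)$.*

*Proof.* Take $F'(x)=\Phi_{\lambda(x)}(x)$ on $U$, where $\lambda:U\to[0,1]$ is continuous, has compact support and equals $1$ near $K\cup C$. □

**Lemma 4.2.** *Let $x\in S$, $\|u\|\le r/2$ and $v=P(x+u)-x$. For each $s\in[0,1]$, the vector $\xi=(1-s)u+sv$ belongs to $N(x)$ if and only if $u$ does.*

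*Proof.* If $u\in N(x)$, then $v=0$. Otherwise $v\neq0$, and (2.2) gives $\langle\xi,v\rangle\ge\frac{1+s}2\|v\|^2$ and $\|\xi\|\le\frac{1+s}2r$. So (2.1) fails at $y=x+v$. □

**Definition 4.1.** A point $p$ is a *sink* of $F$ if $F(x)=p-x$ near $p$. A point $q$ is a *saddle* of $F$ if
$$F(x)=\alpha(2\tau(x))-x\quad\text{near }q,$$
where $\alpha:[-t_0,t_0]\to S$ is an injective path, $\alpha(0)=q$, and $\tau:S\to\mathbb R$ is continuous with $\tau(\alpha(t))=t$.

By (2.4), sinks and saddles are isolated equilibria. A sink has the index of a constant map, namely $1$. By restriction to the arc, a saddle has the index of $t\mapsto2t$, namely $-1$.

**Proposition 4.1.** *Let $W\subset S\setminus\Sigma$ be open and let $E(F)\cap W$ be compact. After a modification in $W$, the equilibria in $W$ are finitely many sinks and saddles, all in $G$.*

*Proof. Step 1: finiteness.* Choose an open $U$ with $E(F)\cap W\subset U\subset\overline U\subset W$. Take $f=f_\varepsilon$ with $\varepsilon\|F\|_\infty\le r/8$ and $f(\overline U)\subset W$. By scaling and Lemma 4.2, $F$ is homotopic to $f-\mathrm{id}$ through fields with the same equilibria. Choose $\eta\in\,]0,r/8[$ so that no map within $\eta$ of $f-\mathrm{id}$ on $\overline U$ has an equilibrium on $\partial U$.

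Apply Lemma 3.2 to $f(\overline U)$ and approximate $Q_t\circ f$ by the Stone–Weierstrass theorem. We obtain a finite dimensional subspace $L\neq\{0\}$ and a polynomial map $g:H\to L$ such that
$$\|g-f\|<\eta\ \text{ on }\overline U,\qquad P(g(\overline U))\subset G.$$
Both properties persist when a small $c\in L$ is added to $g$.

On $\Omega=\{y\in L:d_S(y)<r/2\}$, consider the Lipschitz map $\psi(y)=y-g(Py)$. For almost every $c$, at all points of $\psi^{-1}(c)$ the map $P|_\Omega$ is differentiable and $\psi'$ is invertible. In particular $\psi^{-1}(c)$ is discrete. Replacing $g$ by $g+c$, we may assume this for $c=0$.

If $x\in\overline U$ is an equilibrium of $g-\mathrm{id}$, then $x=Pg(x)\in G$ and $\psi(g(x))=0$. So $g$ maps the compact set of these equilibria injectively into a discrete set, and there are finitely many of them. By Lemma 4.1, we may assume that they are the only equilibria of $F$ in $W$, and that $F=g-\mathrm{id}$ near them.

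*Step 2: linear models.* Let $x_0$ be one of them. Put $y_0=g(x_0)$, $\Lambda=(P|_\Omega)'(y_0)$ and $M=g'(x_0)$, so that $\det(I-M\Lambda)\ne0$. Consider any homotopy of $L$-valued maps
$$g_s(x)=y_0+M_s(x-x_0)+o(\|x-x_0\|),$$
with uniform remainder, $M_s$ continuous in $s$, and $\det(I-M_s\Lambda)\ne0$. If $x$ near $x_0$ is an equilibrium of $g_s-\mathrm{id}$, then $y=g_s(x)$ satisfies $x=Py$. Hence
$$(I-M_s\Lambda)(y-y_0)=o(\|y-y_0\|).$$
Thus $x_0$ is the only equilibrium in a neighbourhood independent of $s$, and Lemma 4.1 applies there.

We may therefore make $g$ affine and then move $M$ along any path on which the determinant does not vanish. Let $L_0$ be the orthogonal complement of $\ker\Lambda$ in $L$, and let $\pi$ be the orthogonal projection onto $L_0$. Then
$$\det(I-M\Lambda)=\det(I-\pi M\Lambda|_{L_0}),$$
and $M\mapsto\pi M\Lambda|_{L_0}$ is a linear surjection onto $\operatorname{End}(L_0)$. So any two operators giving the same sign of the determinant are joined by such a path.

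If the sign is positive, move $M$ to $0$. Lemmas 4.2 and 4.1 then turn $x_0$ into a sink.

*Step 3: the negative sign.* Here $\Lambda\ne0$. Choose $w\in L$ such that $e=\Lambda w$ is a unit vector, and put $\ell(x)=\langle x-x_0,e\rangle$. Move $M$ to $2\langle\cdot,e\rangle w$, for which the determinant is $-1$. By Lemmas 4.2 and 4.1, we may assume that near $x_0$
$$F(x)=\sigma(2\ell(x))-x,\qquad\sigma(t)=P(y_0+tw)=x_0+te+o(t).$$

It remains to replace $\sigma$ by an arc. Since $P$ is Lipschitz and fixes $\sigma(t)$, we also have $P(x_0+te)=x_0+te+o(t)$. By (2.2), $\ell$ is injective on the compact set $\{P(x_0+te):|t|\le r/2\}$. Its inverse $\alpha$ is an injective path with $\ell(\alpha(t))=t$ and $\alpha(t)=x_0+te+o(t)$.

Deform $\sigma(2\ell(x))$ linearly to $\alpha(2\ell(x))$. An equilibrium $x$ near $x_0$ during this deformation satisfies $x=\alpha(2\ell(x))+o(\ell(x))$, uniformly in the parameter. Applying $\ell$ gives $\ell(x)=0$, and then $x=x_0$. Lemma 4.1 turns $x_0$ into a saddle. □

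**Proposition 4.2.** *Let $O\subset G$ be open and connected. Suppose that $E(F)\cap O$ consists of a sink $p$ and a saddle $q$. Then some modification of $F$ in $O$ has no equilibrium in $O$.*

*Proof. Step 1: a model field.* Let $\alpha,\tau$ describe the saddle. Shorten $\alpha$ so that $t_0<1$ and its image lies in $O\setminus\{p\}$. By Corollary 3.1(i), an arc in $O\setminus\{q\}$ runs from $\alpha(t_0)$ to $p$. Let $\alpha(t_1)$ be its last point on $\alpha$. Then $t_1\ne0$, and after replacing $(\alpha(t),\tau)$ by $(\alpha(-t),-\tau)$ if necessary, $t_1>0$. We get an injective path
$$\gamma:[-t_1,1]\to O,\qquad\gamma=\alpha\text{ on }[-t_1,t_1],\qquad\gamma(1)=p.$$
By Tietze's theorem, we can redefine $\tau$ away from $q$ so that it maps $S$ into $[-t_1/2,1]$ and $\tau(\gamma(t))=t$ on that interval.

Choose $\kappa\in\,]0,t_1/2[$ so small that $F(x)=\gamma(2\tau(x))-x$ near $\gamma([-\kappa,0])$, and that $\|\gamma(t)-\gamma(t')\|<r$ whenever $|t-t'|\le\kappa$. Put
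$$h(t)=t+\min\{t,\kappa,1-t\},\qquad F_1(x)=\gamma(h(\tau(x)))-x.$$
Then $F_1=F$ near $\gamma([-\kappa,0])$ and near $p$. By (2.4), $F_1$ has no equilibrium on $\gamma(]0,1[)$.

*Step 2: rotations at the sink.* If $\dim T(p)\ge3$, let $R_\theta$ be the identity. If $T(p)$ is a plane $L$, let $R_\theta$ rotate $L$ through the angle $\theta$ and fix $L^\perp$. We claim that, for $x\ne p$ near $p$, the loops
$$s\mapsto R_{2\pi ks}(p-x),\qquad k\in\mathbb Z,\tag{4.1}$$
lie in $Y(x)$ and represent all of its fundamental group.

In the first case this follows from (2.4) and (Y1). In the second, write $p-x=v+v'$ with $v\in L$ and $v'\perp L$. For $x$ near $p$ we have $\|v'\|\le\|v\|/2$ by (2.3), and $\delta_x\le\frac14\|\cdot\|$ on $L$. Hence
$$\delta_x(R_\theta v+\lambda v')\le\tfrac34\|v\|<\|R_\theta v+\lambda v'\|\qquad(0\le\lambda\le1).$$
The claim now follows from (Y2).

*Step 3: passing from $F$ to $F_1$.* Take $a>0$ near $0$ and $b<1$ near $1$. Let $V_q$ be the union of $\gamma([-\kappa,a])$ and a closed ball about $q$. Let $V_p$ be the union of $\gamma([b,1])$ and a closed ball about $p$. Choose the balls so small that they lie in $O$ and miss $\gamma([a,b])$. We may assume that $V_q$ and $V_p$ are disjoint, that $F=F_1$ on both, and that on $V_p$ we have $F(x)=p-x$ and Step 2 applies.

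Apply Lemma 3.3 to $F\circ\gamma$ and $F_1\circ\gamma$ on $[a,b]$, and make the track at $b$ one of the loops (4.1). Extend this homotopy by $F$ on $V_q$ and by the same formula (4.1) on $V_p$. We obtain a homotopy from $F$ to $F_1$ on
$$C=V_q\cup\gamma([a,b])\cup V_p$$
whose only equilibria are $p$ and $q$. By Dugundji's theorem, it extends to a homotopy $\Phi_s$ from $F$ to $F_1$ on $S$.

The closed set $K=\bigcup_sE(\Phi_s)$ meets $C$ only in $p$ and $q$, which are interior to $C$. So $K'=K\setminus\{p,q\}$ is closed and disjoint from $C$. Apply Lemma 4.1 on $O\setminus K'$. We may now assume that $F=F_1$ near $\gamma([-\kappa,1])$, still with $E(F)\cap O=\{p,q\}$.

*Step 4: cancellation.* Put
$$h_s(t)=(1-s)h(t)+s\min\{2t,t-\kappa\},\qquad\Psi_s(x)=\gamma(h_s(\tau(x)))-x.$$
Choose an open neighbourhood $U\subset O$ of $\gamma([-\kappa,1])$ that misses $\gamma([-t_1,-t_1/2])$, on which $F=\Psi_0$ and $\|\Psi_s\|<2r$ for all $s$. By (2.4), an equilibrium of $\Psi_s$ in $U$ is a point $\gamma(t)$ with $h_s(t)=t$. This forces $t\ge-\kappa$, and it is impossible for $s=1$. Lemma 4.1 finishes the proof. □

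We can now prove a theorem of Hopf type away from $\Sigma$.

**Theorem 4.1.** *Let $W\subset S\setminus\Sigma$ be open and connected, and let $E(F)\cap W$ be compact.*

(i) *If $i(F,W)=0$, some modification of $F$ in $W$ has no equilibrium in $W$.*

(ii) *If $\partial W$ is finite and $z\in\overline W$, there is a continuous map $S\setminus\{z\}\to H$ that equals $F$ outside $W$ and has no equilibrium in $W\setminus\{z\}$.*

*Proof.* (i) Proposition 4.1 produces equally many sinks and saddles. Choose one of each and remove the other equilibria from $W\cap G$. The remaining set is connected, by Lemma 3.2 and Corollary 3.1(i). Cancel the pair by Proposition 4.2 and repeat.

(ii) We first show that, for any nonempty open $W'\subset W$, a modification in $W$ makes $E(F)\cap W$ a finite subset of $W'$. Since $W'$ has no isolated points, it contains an arc. Choose $|i(F,W)|$ points of this arc other than its ends. With cut-off functions, modify $F$ so that they are all sinks if $i(F,W)>0$, and all saddles if $i(F,W)<0$. Their complement in $W$ is connected and has index $0$, so (i) applies to it.

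Next take a path $\beta:[0,1[\,\to W$ tending to $z$. If $z\in W$, it can be constant. Otherwise use $P([x,z[)$ with $x\in W$ near $z$, which avoids $\partial W$ by Lemma 3.1(i). Let $W_0=W$, and for $n\ge1$ let $W_n$ be the component of $W\cap B(z,1/n)$ containing a tail of $\beta$. These sets are nested. Modify $F$ successively in $W_{n-1}$ so as to move its equilibria into $W_n$. Near any point other than $z$, only finitely many modifications take place. The limit is the required map. □

## 5. Characterization of equilibrium sets

Let $A\subset S$ be closed with finite boundary. Sending the points outside $A$ near each $b\in\partial A$ to $b$ defines a retraction $\rho_A$ of a neighbourhood of $A$ onto $A$. So $A$ is a compact ANR and $\chi(A)$ is defined.

**Definition 5.1.** A closed set $A\subset S$ is *forcing* if $\partial A$ is finite and either $\chi(A)<0$ or $\chi(A)>\#\partial A$.

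Suppose that $F$ has no equilibrium on the finite set $\partial A$. At a neck $b\in\partial A$ with $T(b)=\mathbb Re$ we then have $\langle F(b),e\rangle\ne0$, so $F(b)$ points to one of the two sides. In view of Corollary 3.1(ii), we call $b\in\partial A$ an *exit point* if it is isolated in $A$ or if $F(b)$ points to the side not in $A$. Let $\operatorname{ex}(F,A)$ be the number of exit points.

**Lemma 5.1.** *In this situation, $i(F,\operatorname{int}A)=\chi(A)-\operatorname{ex}(F,A)$.*

*Proof.* For small $\varepsilon$, the map $g=\rho_A\circ f_\varepsilon:A\to A$ is homotopic to the identity, so its total index is $\chi(A)$. In $\operatorname{int}A$ it has the same fixed points as $f_\varepsilon$, and it agrees with $f_\varepsilon$ near them.

For $b\in\partial A$ we have $f_\varepsilon(b)\ne b$, and $\langle F(b),f_\varepsilon(b)-b\rangle>0$ by (2.2). If $b$ is a neck, it follows from (2.3) that $f_\varepsilon(b)$ lies on the side to which $F(b)$ points, for small $\varepsilon$. Hence $g(b)=b$ exactly when $b$ is an exit point. In that case $g$ is constant near $b$, so $b$ contributes $1$. □

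There may be uncountably many necks. The next lemma shows that it is enough to cut $S$ at finitely many points.

**Lemma 5.2.** *Let $S$ be connected and not a singleton. There is a finite set $D\subset\Sigma$ such that $S\setminus D$ has finitely many components. Each component $W$ either misses $\Sigma$ or has the following properties for some unit vector $e$:*

(i) *$\operatorname{diam}W\le r/5$ and $\delta_x(\pm e)\le1/10$ for $x\in W$;*

(ii) *$\partial W=\{b_-,b_+\}$, and $\langle b_-,e\rangle<\langle x,e\rangle<\langle b_+,e\rangle$ for $x\in W$;*

(iii) *for $b\in\partial W$ and $x\in\overline W\setminus\{b\}$, the lines spanned by $T(b)$ and by $x-b$ make angles less than $\pi/4$ with $\mathbb Re$;*

(iv) *$\chi(\overline W)=1$.*

*Proof.* Let $a\in\Sigma$ and choose a unit vector $e\in T(a)$. For some $\rho\le r/10$, the ball $V=B(a,\rho)$ satisfies
$$\delta_x(\pm e)\le1/10\qquad(x\in V\setminus\{a\}).\tag{5.1}$$
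This follows from Lemma 2.1(i), except for $-e$ when $a$ is a tip. In that case $(a-x)/\|a-x\|\to-e$ as $x\to a$, and we use (2.3).

Let $b\in\Sigma\cap V$ and $x\in V\setminus\{b\}$. By (5.1) and (2.3), the line spanned by $T(b)$ makes angles at most $\arcsin(1/10)$ with $\mathbb Re$ and with $\mathbb R(x-b)$. So the angle bounds in (iii) hold for all such $b$ and $x$. In particular,
$$|\langle x-b,e\rangle|\ge\|x-b\|/\sqrt2.\tag{5.2}$$

On each side of $a$ from which $\Sigma$ accumulates at $a$, choose $a'\in\Sigma\cap B(a,\rho/4)$. Let $R$ be the set of $x\in V$ for which $\langle x,e\rangle$ lies strictly between $\langle a,e\rangle$ and $\langle a',e\rangle$. By (5.2), $R\subset B(a,\rho/2)$ and $\partial R\subset\{a,a'\}$. The point $a$ and these sets $R$ (at most two) cover a neighbourhood of $a$ in $\Sigma$. Take a finite subcover of $\Sigma$, and let $D$ consist of the points $a,a'$ involved.

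If $D\neq\emptyset$, every component of $S\setminus D$ has nonempty boundary contained in $D$. By Lemma 3.1(i), each side of a point of $D$ lies locally in a single component. So the components are finitely many.

A component $W$ that meets $\Sigma$ meets one of the sets $R$ and misses $\partial R$. Hence $W\subset R$, which gives (i) and (iii). Since $\pm e\notin N(x)$ on $W$, the function $\langle\cdot,e\rangle$ has no local extremum in $W$. Its minimum and maximum over $\overline W$ are therefore attained on $\partial W$. For $b\in\partial W$, (5.2) and connectedness show that $\langle x-b,e\rangle$ has a constant nonzero sign on $\overline W\setminus\{b\}$. So $b$ is the unique minimizer or the unique maximizer, which proves (ii).

The constant field $e$ has no equilibrium in $\overline W$, and $b_+$ is its only exit point from $\overline W$. Lemma 5.1 gives (iv). □

A set-valued map $F$ is *upper hemicontinuous* if $x\mapsto\sup_{y\in F(x)}\langle y,v\rangle$ is upper semicontinuous for every $v\in H$. For such a map we put $E(F)=\{x:F(x)\cap N(x)\ne\emptyset\}$. Here is our main result.

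**Theorem 5.1.** *Let $S$ be a nonempty compact uniformly prox-regular subset of a real Hilbert space, and let $Z\subset S$ be closed, possibly empty. The following assertions are equivalent:*

(a) *$Z=E(F)$ for an upper hemicontinuous $F:S\rightrightarrows H$ with nonempty bounded closed convex values;*

(b) *$Z=E(F)$ for a continuous $F:S\to H$;*

(c) *$Z$ is the set of zeros of a continuous tangent field;*

(d) *$Z$ is the fixed point set of continuous maps $S\to S$ arbitrarily close to the identity;*

(e) *$Z$ meets every forcing subset of $S$.*

*Proof.* The maps $f_\varepsilon$ give (c)$\Rightarrow$(d). By (2.4), $F=f-\mathrm{id}$ gives (d)$\Rightarrow$(b). The implication (b)$\Rightarrow$(a) is trivial.

(a)$\Rightarrow$(c). The set $F(S)$ is bounded, by compactness and the uniform boundedness principle. Let $x_0\notin Z$. Strictly separating the weakly compact set $F(x_0)$ from $N(x_0)$ gives $v\in T(x_0)$ with $\inf_{y\in F(x_0)}\langle y,v\rangle>0$. Take a tangent field $u$ with $u(x_0)=v$. Then $\langle y,u(x)\rangle>0$ for all $x$ near $x_0$ and all $y\in F(x)$.

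A partition of unity yields a continuous selection $u$ of $T$ on $S\setminus Z$ satisfying this inequality everywhere. In particular $u$ has no zero. If $Z=\emptyset$, we are done. Otherwise take $d_Z(x)u(x)/\|u(x)\|$, extended by $0$ on $Z$.

(b)$\Rightarrow$(e). If $A$ is closed, has finite boundary and misses $Z$, then Lemma 5.1 gives $\chi(A)=\operatorname{ex}(F,A)\in[0,\#\partial A]$.

(e)$\Rightarrow$(c). By the partition of unity argument above, it suffices to construct a continuous map $S\setminus Z\to H$ without equilibria. The finitely many components of $S$ can be treated separately. A one-point component is forcing and so lies in $Z$. We may thus assume that Lemma 5.2 applies. Call the components of $S\setminus D$ *pieces*, and call a piece $W$ *free* if $\overline W\cap Z\ne\emptyset$.

*Step 1: a directed graph.* Choose a unit vector $e_b\in T(b)$ for each $b\in D$, and a field $F^0$ with $F^0(b)=e_b$. Form a graph whose vertices are the pieces. Each neck $b\in D$ whose sides lie in different pieces is an edge, directed towards the piece into which $e_b$ points.

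For a set $X$ of pieces, put $A_X=\bigcup_{W\in X}\overline W$. The points of $\partial A_X$ are the edges with exactly one end in $X$. The exit points are the edges leaving $X$, and we write $\operatorname{out}(X)$ for their number. With $\iota(W)=i(F^0,W)$, Lemma 5.1 reads
$$\sum_{W\in X}\iota(W)=\chi(A_X)-\operatorname{out}(X).\tag{5.3}$$
Applied to single pieces, this shows that reversing a simple directed path from $W$ to $W'$ raises $\iota(W)$ by $1$, lowers $\iota(W')$ by $1$, and leaves the other values unchanged.

*Step 2: choice of the directions.* Choose the $e_b$ so as to minimize the sum of $|\iota(W)|$ over the non-free pieces. We claim that the minimum is $0$.

Suppose that a non-free $W$ has $\iota(W)<0$. Let $X$ be the set of pieces reachable from $W$, including $W$. By minimality, all of them are non-free and have $\iota\le0$. Since $\operatorname{out}(X)=0$, (5.3) gives $\chi(A_X)<0$.

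Suppose instead that $\iota(W)>0$. Let $X$ be the set of pieces from which $W$ is reachable. By minimality, all of them are non-free and have $\iota\ge0$. No edge enters $X$, so $\operatorname{out}(X)=\#\partial A_X$, and (5.3) gives $\chi(A_X)>\#\partial A_X$.

In both cases $A_X$ is a forcing set that misses $Z$, contrary to (e).

*Step 3: construction on each piece.* We seek a continuous map $F_W:\overline W\setminus Z\to H$ without equilibria such that
$$\langle F_W(b),e_b\rangle>0\qquad(b\in\partial W\setminus Z).\tag{5.4}$$
Note that (5.4) itself excludes equilibria on $\partial W\setminus Z$.

If $W$ misses $\Sigma$, apply Theorem 4.1 to $F^0$. Use part (i) if $W$ is not free, and part (ii) with $z\in\overline W\cap Z$ if it is.

Otherwise let $e,b_\pm$ be as in Lemma 5.2, and let $s_\pm$ be the sign of $\langle e_{b_\pm},e\rangle$. If $s_-=s_+$, take $F_W=s_+e$. If the signs differ, $\overline W$ has either no exit point or two. Then $\iota(W)=\pm1$, so $W$ is free by Step 2. Choose $z\in\overline W\cap Z$ and put
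$$F_W(x)=\begin{cases}z-x,&\text{if }s_-=1,\ s_+=-1,\\ z-x-2\langle z-x,e\rangle e,&\text{if }s_-=-1,\ s_+=1.\end{cases}$$
For $x\in W\setminus\{z\}$, (2.3) and Lemma 5.2(i) give
$$\delta_x(F_W(x))\le\tfrac3{10}\|z-x\|<\|F_W(x)\|,$$
so $x$ is not an equilibrium. In all these cases (5.4) follows from Lemma 5.2(ii) and (iii).

*Step 4: gluing.* By (5.4), the segment $[F_W(b),e_b]$ lies in $Y(b)$. Hence $[F_W(x),e_b]\subset Y(x)$ for $x\in\overline W$ near $b$. With a cut-off function we arrange that $F_W(b)=e_b$ without creating equilibria. The finitely many maps $F_W$ now agree on the overlaps and define the required map on $S\setminus Z$. □

**Remark 5.1.** 1– For polyhedra, Scholz characterized the existence of fixed point free deformations by combining Shi's work with Hall's theorem, and Wolfenden characterized the finite fixed point sets of deformations (see [18]). The idea of reducing the problem to a finite assignment problem at local cut points comes from that work. Step 2 above is the path reversal argument for orientations with prescribed degrees [8, 10].

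2– Cancelling indices along arcs is classical, and Step 3 of Proposition 4.2 adapts Jiang's extension of homotopies with a fixed set of fixed points [12]. Here Section 3, Proposition 4.1 and Lemma 5.2 take the place of a triangulation. Polyhedra and epi-Lipschitzian sets need not be prox-regular, so Theorem 5.1 does not contain the results of [5, 18].

## 6. Applications to existence and multiplicity of equilibria

We keep the assumptions of Theorem 5.1.

**Definition 6.1.** The set $S$ has the *equilibrium property* if (1.1) has a solution for every upper hemicontinuous $F$ with nonempty bounded closed convex values.

By Theorem 5.1 with $Z=\emptyset$, it is enough to test continuous single-valued $F$, and the property holds exactly when $S$ has a forcing subset.

**Corollary 6.1.** *Let $S$ be connected. Then $S$ has the equilibrium property if and only if $\chi(S)\ne0$ or some closed subset with finite boundary has negative Euler characteristic. If moreover $S\subset\mathbb R^2$, the property is equivalent to $\chi(S)\ne0$.*

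*Proof.* If $\chi(S)\ne0$, then $S$ itself is forcing. Let $\chi(S)=0$, let $A$ be closed with finite boundary, and put $A'=S\setminus\operatorname{int}A$. This set also has finite boundary, and the Mayer–Vietoris sequence gives $\chi(A')=\#\partial A-\chi(A)$. So if $A$ is forcing, one of $A,A'$ has negative Euler characteristic.

The same sequence gives $b_j(A)\le b_j(S)$ for the Betti numbers with $j\ge1$. If $S$ is planar and $\chi(S)=0$, then $b_1(S)=1$ and the higher Betti numbers vanish. Hence $\chi(A)\ge0$. □

**Corollary 6.2.** *Let $S$ be connected and without necks. Every nonempty closed subset of $S$ is the equilibrium set of a field. The empty set is one if and only if $\chi(S)=0$. This applies to $S=S_1\times S_2$ whenever $S_1,S_2$ are compact, connected, uniformly prox-regular and not singletons.*

*Proof.* By Corollary 3.1(ii), a closed set with finite boundary has closed interior. It is therefore either $S$ or a finite set equal to its boundary. Only $S$ can be forcing. For a product, normal and tangent cones are the products of those of the factors. So the product is uniformly prox-regular and its tangent cones have dimension at least $2$. □

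**Corollary 6.3.** *The least number of equilibria of a field on $S$ is finite and equals the least number of points needed to meet all forcing sets. In particular, it is the same for homeomorphic compact uniformly prox-regular sets.*

*Proof.* Only finiteness needs an argument. Let $Z$ consist of the isolated points and one point from each piece of each other component. Then all pieces are free, and the construction in Theorem 5.1 needs no further hypothesis. □

**Theorem 6.1.** *For every $k\ge1$ there is a compact connected uniformly prox-regular set $S\subset\mathbb R^3$ with $\chi(S)=0$ on which the least number of equilibria is $k+1$.*

*Proof.* Put $\varphi(t)=\max\{|t|-1,0\}^2$ and
$$\mathcal Q=\{(t,z)\in\mathbb R\times\mathbb R^2:\|z\|\le\varphi(t)\}.$$
Every nonzero proximal normal to $\mathcal Q$ is a positive multiple of a vector $\xi=(-\varphi'(t),u)$ at a point $x=(t,\varphi(t)u)$, with $\|u\|=1$. For $|t|\le1$, this holds because $\mathcal Q$ contains the $t$-axis. For $y=(t',z')\in\mathcal Q$,
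$$\langle\xi,y-x\rangle\le\varphi(t')-\varphi(t)-\varphi'(t)(t'-t)\le\|\xi\|\,\|y-x\|^2.$$
So $\mathcal Q$ is uniformly prox-regular.

Take a smooth solid handlebody of genus $k+1$ and $k$ solid spherical shells, lying in disjoint balls. Join each shell to the handlebody by a solid tube, so as to obtain a smooth compact domain. Replace a straight portion of each tube by a similar copy of $\mathcal Q\cap\{|t|\le2\}$, fitted smoothly at both ends. The resulting set $S$ coincides locally with a smooth domain or with a copy of $\mathcal Q$. By compactness, (2.1) holds for some $r>0$.

The set $S$ consists of disjoint compact bodies $A_0,A_1,\dots,A_k$ and $k$ segments joining $A_0$ to the others. We have
$$\chi(A_0)=-k,\qquad\chi(A_j)=2,\quad\#\partial A_j=1\quad(j\ge1).$$
Hence $\chi(S)=-k+2k-k=0$. All $k+1$ bodies are forcing, so every field has at least $k+1$ equilibria.

Conversely, let $Z$ consist of one point from each body, and let $A$ be a closed set with finite boundary that misses $Z$. The interior of each body is connected, dense in the body, and without necks. By Corollary 3.1(i), $A$ meets each body in a finite set. So $A$ is a finite disjoint union of points and segments, and $0\le\chi(A)\le\#\partial A$. By Theorem 5.1, $Z$ is an equilibrium set. □

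**Remark 6.1.** 1– The sets $S$ of Theorem 6.1 have the equilibrium property, whereas $S\times[0,1]$ and $S\times S$ do not, by Corollary 6.2. Among compact uniformly prox-regular sets, the property is therefore preserved by homeomorphisms, but neither by homotopy equivalences nor by products.

2– These sets are not covered by the existence theorems of [1, 6] that assume $\chi\ne0$. Nor are they reached by the approximation argument of [3, Theorem 6.2], whose proof uses Hausdorff convergence of sets with nonzero Euler characteristic and a common constant $r$. Indeed, if two compact uniformly $r$-prox-regular sets are close enough in the Hausdorff distance, their metric projections onto each other are homotopy inverses, so their Euler characteristics agree.
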